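# The Bit Cost of Solving General Split Common Fixed-Point Problems to High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the problem of finding $x\in\bigcap_{i=1}^pF(U_i)$ and $y\in\bigcap_{j=1}^rF(T_j)$ with $Ax=By\in\mathbb R^d$, where the mappings are quasi-nonexpansive and have bounded fixed-point sets. Each of the $s=p+r$ mappings is held by its own processor. The processors communicate through a coordinator, and local computation is free. We study the number of transmitted bits needed per binary digit of accuracy, in the limit of high accuracy, with $s$ and $d$ fixed and $d$ larger than an absolute constant. If every mapping acts on its own block of variables, this number lies between $c\,sd^2$ and $C\,sd^2\log(sd)$. The same holds if all mappings act on $\mathbb R^d$, $A=B=I$ and $s\le d$. For distributed least squares the exact order is $sd^2$. The lower bounds apply to randomized protocols with any number of rounds. They follow from a simulation theorem which converts protocols for a hidden Gaussian matrix, in the limit, into algorithms that use only matrix-vector products.

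*Keywords:* split common fixed-point problem, split equality problem, quasi-nonexpansive mapping, parallel algorithm, communication complexity, least squares.

## 1. Introduction

Write $F(T)$ for the fixed-point set of a mapping $T$. If $T$ is a quasi-nonexpansive mapping of a real Hilbert space, then $F(T)$ is closed and convex. Every nonempty closed convex set arises in this way, from its projection.

The split feasibility problem of Censor and Elfving [6] was extended to fixed-point constraints by Censor and Segal [7], and to two coupled variables by Moudafi [14]. Zhao and He [19] studied the multiple-set form

$$\text{find } x\in\bigcap_{i=1}^pF(U_i),\quad y\in\bigcap_{j=1}^rF(T_j)\quad\text{with}\quad Ax=By, \tag{1}$$

where $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded and linear. They gave weakly convergent parallel and cyclic algorithms that need no operator norms, and they proposed the search for fast, strongly convergent ones [19, Remark 3.8].

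These algorithms use each mapping separately, so the mappings can belong to different agents. How fast can any method of this kind be? Counting iterations does not settle the question, because one sufficiently long message can describe a whole constraint set. We therefore count bits.

Let $s=p+r$ processors, numbered $0,\dots,s-1$, hold one mapping each, and let $H_3=\mathbb R^d$. We treat two forms of (1). In both, processor $i$ knows a nonempty compact convex subset $K_i$ of the unit ball $\mathbb B\subset\mathbb R^d$. An exact solution is assumed to exist, and processor $i$ must output a point $u_i\in K_i$.

*Common variables.* Here $H_1=H_2=\mathbb R^d$, $A=B=I$, and the $K_i$ are the fixed-point sets. The requirement is

$$\max_i|u_i-u_0|\le\varepsilon. \tag{2}$$

*Separate variables.* Here $H_1$ and $H_2$ are product spaces, each mapping acts on one factor, $Ax=\sum A_ix_i$ and $By=\sum B_jy_j$. The sets $K_i$ are the images of the fixed-point sets in the factors under $A_i$ or $-B_j$. The requirement $|Ax-By|\le\varepsilon$ becomes

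$$\Big|\sum_iu_i\Big|\le\varepsilon. \tag{3}$$

We also consider the related minimization problem. Processor $i$ knows a convex $1$-Lipschitz function $f_i$ on $\mathbb B$, and every processor must output a point $u\in\mathbb B$ with

$$\sum_if_i(u)\le\min_{\mathbb B}\sum_if_i+\varepsilon. \tag{4}$$

*Least squares* is the case $f_i(u)=|G_iu-g_i|^2$ with $\|G_i\|,|g_i|\le1/2$.

For each problem let $\mathrm{Bits}(\varepsilon)$ be the least cost of a randomized protocol that solves it, as defined in Section 2. Put

$$\underline R=\liminf_{\varepsilon\to0}\frac{\mathrm{Bits}(\varepsilon)}{\log(1/\varepsilon)},\qquad \overline R=\limsup_{\varepsilon\to0}\frac{\mathrm{Bits}(\varepsilon)}{\log(1/\varepsilon)}.$$

Their reciprocals are the best exponents of linear convergence per transmitted bit.

Tsitsiklis and Luo [17] introduced problem (4) for two processors. Their lower bound is linear in $d$ and their upper bound is essentially quadratic. Alistarh and Korhonen [1] obtained a lower bound of order $sd$ per digit for $s$ processors. Dagan, Kur and Shamir [8] proved quadratic lower bounds for one-way protocols.

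Vempala, Wang and Woodruff [18, Theorem 1.12] solve (2) with $O(sd^2\log d\,\log(d/\varepsilon))$ bits. They also show that consistent linear systems with $L$-bit coefficients can be solved exactly with $\widetilde O(sd+d^2L)$ bits. Ghadiri et al. [9] approximate least squares within a constant factor using $\widetilde O(sdL+d^2L)$ bits. In these last two results the quadratic cost is paid once, rather than once per processor. A lower bound of order $sd^2$ is known for regression in a different model, where the matrix itself is a sum of private matrices [13].

In this paper we show that at high accuracy the quadratic cost must be paid once per processor. For $d$ above an absolute constant we prove

$$c\,sd^2\le\underline R\le\overline R\le C\,sd^2\log(sd)$$

for (3) and (4) with any $s\ge2$, and for (2) with $2\le s\le d$. For least squares the logarithm is absent, so transmitting every processor's normal equations is optimal up to a constant factor. The lower bounds are asymptotic: we give no explicit threshold for $\varepsilon$.

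The main tool is Theorem 3.2. It is an analogue, for real matrices and matrix-vector queries, of the Boolean simulation theorems of Raz and McKenzie [16] and Göös, Pitassi and Watson [10]. We borrow four general ideas:

- conditioning on auxiliary data to separate two inputs [2];
- replacing bits by weak signals [3];
- conditioning a Gaussian matrix on earlier queries [4];
- isolating one communication link by symmetrization [15].

The particular devices of our proof are a Gaussian integration-by-parts identity, obtained from the digit expansion of a matrix product, and the use of two random digit positions, each of which controls the queries produced by the other.

## 2. Preliminaries

Logarithms have base $2$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\Pi_V$ for the orthogonal projection onto a subspace $V$. The standard Gaussian density on $\mathbb R^{n\times n}$ is $\gamma$, and $\pi(\varphi)$ means $\int\varphi\,d\pi$.

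We use the coordinator model of [9, 18]. Each processor has a private link to a coordinator, which has no input. All parties share random coins, independent of the inputs. The coordinator chooses which link is used next. The coins and the earlier bits on that link determine which end sends the next bit. The bits and the output of a processor are Borel functions of its input, the coins and the bits on its link.

The *cost* of a protocol is the largest total number of bits it can send. A protocol *solves* a problem if it succeeds with probability at least $2/3$ on every admissible instance. A *two-party protocol* is defined in the same way, with one link and an input at each end.

**Lemma 2.1.** *([5]) (i) If $(\mathcal G_i)$ is a monotone finite sequence of $\sigma$-fields and $z_i\ge0$, then*
$$\Big\|\sum_iE[z_i\mid\mathcal G_i]\Big\|_{L^2}\le2\Big\|\sum_iz_i\Big\|_{L^2}.$$
*(ii) For a martingale bounded by $1$, the $L^2$ norm of the sum of its squared increments is at most an absolute constant.*

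**Lemma 2.2.** *([11, 12]) Every convex body $K\subset\mathbb R^d$ has affine coordinates in which its centroid is $0$ and $\mathbb B\subset K\subset d\mathbb B$. In these coordinates, for every unit vector $v$, the halfspace $\{y:\langle v,y\rangle\le1/(2d)\}$ contains at most a fraction $1-1/(2e)$ of the volume of $K$.*

*Proof.* The first assertion is in [12]. By [11], the set $K^+=K\cap\{\langle v,\cdot\rangle\ge0\}$ has at least a fraction $1/e$ of the volume. The set $(1-\frac1{2d})K^++\frac1{2d}v$ has at least half the volume of $K^+$. It lies in $K\cap\{\langle v,\cdot\rangle\ge1/(2d)\}$. □

Next we describe adaptive matrix-vector algorithms through their joint laws.

**Definition 2.3.** Let $X$ have density $\gamma$, and let $w_0$ be a random $n\times n$ matrix independent of $X$. Consider random symbols $w_1,\dots,w_{2n+1}$. The first $q\le2n$ of them are *queries*, and the others all equal an *answer* $o$ in the unit ball of $\mathbb R^n$. A query is a unit vector marked "row" or "column", and queries with the same mark are orthogonal. Put
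$$\mathcal L_j=\{W:\ u^TW=0,\ Wv=0\text{ for all row queries }u\text{ and column queries }v\text{ among }w_1,\dots,w_j\}.$$
The symbols form a *query process* if the following holds for each $j\ge1$:

$$\text{given } w_0,\dots,w_j \text{ and } \Pi_{\mathcal L_{j-1}^\perp}X,\quad \Pi_{\mathcal L_{j-1}}X \text{ is standard Gaussian on } \mathcal L_{j-1}. \tag{5}$$

Condition (5) says that the next symbol depends on $X$ only through the products $u^TX$ and $Xv$ already requested.

**Lemma 2.4.** *Let $n\ge12$ and $R\ge1$, and let $e_1$ be the first coordinate vector. There is a constant $C(n,R)$ such that every query process satisfies, with $S=w_0+X^TX$,*
$$\Pr\big[q\le n/4,\ \|S\|\le R,\ |So-e_1|\le\theta\big]\le C(n,R)\,\theta^3\qquad(\theta>0).$$

*Proof.* Regard the first answer symbol as one more column query, namely the normalized component of $o$ orthogonal to the earlier column queries. Omit it if that component is zero. Let $v_1,\dots,v_l$ be the column queries among the first $j$ symbols, and put
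$$\Omega_j=|e_1\wedge Sv_1\wedge\dots\wedge Sv_l|,\qquad\Omega_0=1.$$
We show that $E\,\Omega_j^{-3}\le C\,E\,\Omega_{j-1}^{-3}$ for $j\le n/4+1$.

Only a new column query $v$ changes $\Omega$. Let $U$ and $V$ be the spans of the earlier row and column queries, and put $U'=U+XV$. Condition on the variables in (5), and then also on $\Pi_{U'}X$. This determines $S|_V$ and $\Omega_{j-1}$. The block $\Pi_{U'^\perp}X\Pi_{V^\perp}$ remains standard Gaussian.

Choose a four-dimensional subspace $W$ orthogonal to $V$, $v$, $e_1$ and $SV$. Then $\Pi_WSv$ is a known vector plus $G^Tg$, where
$$G=\Pi_{U'^\perp}X|_W,\qquad g=\Pi_{U'^\perp}Xv$$
are independent and standard Gaussian. Given $g$, the vector $G^Tg$ is Gaussian on $W$ with covariance $|g|^2I$. Since $\dim W=4$ and $\dim U'^\perp\ge4$, the conditional mean of $|\Pi_WSv|^{-3}$ is at most an absolute constant. The claim follows from $\Omega_j\ge\Omega_{j-1}|\Pi_WSv|$.

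On the event in the statement, $o$ lies in the span of the column queries among the first $\lfloor n/4\rfloor+1$ symbols. Hence $\Omega_{\lfloor n/4\rfloor+1}\le R^n\theta$. Markov's inequality completes the proof. □

## 3. The Number of Bits per Digit of Accuracy

We first give an algorithm. We then prove the simulation theorem and apply it to show that the algorithm is nearly optimal.

### 3.1. A Parallel Algorithm

The algorithm solves (4). Like those of [17, 18], it is based on the center-of-gravity method. The processors subtract affine functions with sum zero from their objectives, which keeps the message lengths independent of $\varepsilon$.

All parties know a convex body $K$, a point $y^\circ$ and a number $\lambda$. Processor $i$ keeps an affine function $h_i$ and writes $\tilde f_i=f_i-h_i$. Initially $K=\mathbb B$, $y^\circ=0$, $\lambda=s$ and $h_i=0$. While $\lambda>\varepsilon$, perform the first applicable step below, in the coordinates that Lemma 2.2 gives for the current $K$.

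1. Suppose some processor has a point $y_1$ with $|y_1|\le1/(4d)$ and $\tilde f_i(y_1)>\min_K\tilde f_i+2\lambda$. The first such processor takes for $v$ a normalized subgradient of $\tilde f_i$ at $y_1$. Cut with $v$.
2. Otherwise each processor takes $a_i\in\partial\tilde f_i(0)$ and sends a grid point $\hat a_i$ with $|\hat a_i-a_i|\le\lambda/(64d^3s)$. The coordinator announces $\hat a=\sum\hat a_i$. If $|\hat a|\ge\lambda/(8d)$, cut with $v=\hat a/|\hat a|$.
3. Otherwise add $\langle\hat a_i-\hat a/s,\cdot\rangle$ to $h_i$, move $y^\circ$ to the centroid, and halve $\lambda$.

To *cut with* $v$ means to announce a unit vector $\hat v$ from a fixed net, with $|\hat v-v|\le1/(4d^2)$, and to replace $K$ by $K\cap\{\langle\hat v,\cdot\rangle\le1/(2d)\}$. The output is $y^\circ$.

**Theorem 3.1.** *Let $s\ge2$, $d\ge1$ and $0<\varepsilon<1$. Each of (2), (3) and (4) has a deterministic protocol of cost $O\big(sd^2\log(sd)\log(sd/\varepsilon)\big)$. For least squares, $O\big(sd^2\log(sd/\varepsilon)\big)$ bits suffice.*

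*Proof.* Consider (4). Let $f=\sum f_i$, let $f^*$ be its minimum, and let $K^*$ be the set of points of the original ball where $f\le f^*+\varepsilon/(64d^2)$. We claim that the algorithm maintains

$$\sum_ih_i=0,\qquad K^*\subset K,\qquad f(y^\circ)\le\sum_i\min_K\tilde f_i+\lambda. \tag{6}$$

These relations hold initially. They imply $f(y^\circ)\le f^*+\lambda$. While $\lambda>\varepsilon$, they also imply $\tilde f_i\le\min_K\tilde f_i+2\lambda$ on $K^*$.

In step 1, every $y\in K^*$ therefore satisfies $\langle v,y\rangle\le\langle v,y_1\rangle\le1/(4d)$. In step 2 we have $\sum a_i\in\partial f(0)$, so $\langle\hat a,y\rangle\le\lambda/(32d^2)$ on $K^*$, and again $\langle v,y\rangle\le1/(4d)$. Thus neither kind of cut removes a point of $K^*$. In step 3, the new $\tilde f_i$ has a subgradient of norm at most $\lambda/(2ds)$ at the centroid. Hence $\min_K\tilde f_i\ge\tilde f_i(0)-\lambda/(2s)$, and (6) holds with $\lambda/2$.

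The set $K^*$ contains a copy of the original ball scaled by $\varepsilon/(128d^2s)$. By Lemma 2.2 there are $O(d\log(sd/\varepsilon))$ cuts. There are at most $1+\log(s/\varepsilon)$ halvings. When step 1 does not apply, $|a_i|\le8d\lambda$. So every iteration costs $O(sd\log(sd))$ bits.

For (2), take $f_i=\operatorname{dist}(\cdot,K_i)$ and let each processor project the output onto its own set.

For (3), put $t=\varepsilon^2/(4s)$ and use the $2$-Lipschitz functions
$$f_i(y)=\max_{u\in K_i}\Big\{\langle y,u\rangle-\frac t2|u|^2\Big\}+\frac{|y|^2}{2s}.$$
The maximizer $u_i(y)$ is the projection of $y/t$ onto $K_i$. Let $(u_i^*)$ minimize $t\sum|u_i|^2+|\sum u_i|^2$ over $\prod K_i$, and put $y^*=-\sum u_i^*$. The optimality conditions give $u_i(y^*)=u_i^*$, so $y^*$ minimizes the $1$-strongly convex function $\sum f_i$. Consistency gives $|y^*|\le\sqrt{ts}=\varepsilon/2$. An $\varepsilon'$-minimizer $y$ therefore satisfies
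$$\Big|\sum_iu_i(y)\Big|\le\frac\varepsilon2+\frac st\sqrt{2\varepsilon'},$$
and we take $\varepsilon'=(t\varepsilon/s)^2/8$.

For least squares, each processor sends rounded copies of $G_i^TG_i$ and $G_i^Tg_i$, and the coordinator returns a rounded minimizer. □

### 3.2. Simulation by Matrix-Vector Products

Fix positive integers $n$ and $D$. For $0<\delta<1$ put $\ell=\log(1/\delta)$. Let $P\in[0,1)^{n\times D}$ and $Q\in[0,1)^{D\times n}$ be uniformly distributed, let $X$ have density $\gamma$, and let the three be independent. Set

$$M=\delta X-PQ. \tag{7}$$

Alice receives $a=(P,M)$ and Bob receives $b=Q$. They can compute one product $Xv$ or $u^TX$ to fixed accuracy with $O((D+n)\ell)$ bits. The next theorem is a converse.

**Theorem 3.2.** *Let $\beta>0$. For each $\delta$ in a sequence tending to $0$, let a two-party protocol of cost at most $\beta\ell$ be given, in which Bob outputs a point $o$ of the unit ball of $\mathbb R^n$. Let $w_0$ be an $n\times n$ matrix determined by the coins, with law independent of $\delta$. Then, along a subsequence, $(w_0,X,o)$ converges in law to the corresponding triple of a query process satisfying*

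$$E[q\mid w_0,X,o]\le\frac{4(\beta+n^2)}D+4\quad\text{almost surely}. \tag{8}$$

The proof uses three auxiliary parameters: a large $L$ and small $\rho,\kappa_0\in(0,1)$. Constants in $O(\cdot)$ may depend on $n$, $D$, $\beta$ and the test functions. Constants $C_L$ may depend on $L$ as well. The symbol $o(1)$ refers to $\delta\to0$ with all other parameters fixed.

**Weak signals.** Pad the protocol to $\lfloor\beta\ell\rfloor$ bits. Let each bit be sent $2\lceil\log^2\ell\rceil+1$ times, the sender privately flipping each copy with probability $1/3$. Both players continue with the majority value. This changes the output with probability $o(1)$.

Let $\tau_k$ consist of the coins and the first $k$ signals, where $0\le k\le k_*=O(\ell\log^2\ell)$. Given the coins, the signals have three properties.

- **(P1)** The likelihood of the first $k$ signals is a function of $a$ times a function of $b$.
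- **(P2)** Given the inputs and the past, each value of the next signal has probability between $1/3$ and $2/3$.
- **(P3)** The likelihood of all the signals is at most $2^{\beta\ell}$ times their probability when the intended bits are replaced by independent fair bits.

**Digit positions.** There is a constant $C_n$ with the following property for every integer $\Lambda\ge2$. If $z\in[0,1)^n$ lies within $1/\Lambda$ of a given affine subspace of codimension $l$, then $\lfloor\Lambda z\rfloor$ has at most $C_n\Lambda^{n-l}$ possible values. Fix an integer base $\Lambda\ge C_n+2$. Let $J$ be the least integer for which
$$\kappa:=\Lambda^{1-J}/\delta\le\kappa_0.$$
Then $\kappa>\kappa_0/\Lambda$ and $J\log\Lambda=(1+o(1))\ell$.

Number the pairs $(t,j)\in\{1,\dots,D\}\times\{1,\dots,J\}$ lexicographically as $i=1,\dots,N$, where $N=DJ$. For the position $i=(t,j)$ define two truncated matrices.

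- $\bar P_i$ keeps the columns of $P$ before column $t$, and the first $j-1$ digits of column $t$.
- $\bar Q_i$ keeps the rows of $Q$ after row $t$, and the first $J-j$ digits of row $t$.

Everything else is set to zero. Put $\bar P_i=P$ for $i>N$ and $\bar Q_i=Q$ for $i<1$.

Let $\xi_i$ be column $t$ of $\Lambda^{j-1}(P-\bar P_i)$, and let $\eta_i^T$ be row $t$ of $\Lambda^{J-j}(Q-\bar Q_i)$. Both $\xi_i$ and $\eta_i$ lie in $[0,1)^n$. Since $(P-\bar P_i)(Q-\bar Q_i)=\Lambda^{1-J}\xi_i\eta_i^T$, we have

$$X=Y_i+Z_i+\kappa\,\xi_i\eta_i^T,\qquad Y_i=\frac{M+P\bar Q_i}\delta,\qquad Z_i=\frac{\bar P_i(Q-\bar Q_i)}\delta. \tag{9}$$

Define the *views*
$$\mathcal A_{k,i}=\sigma(\tau_k,a,\bar Q_i),\qquad\mathcal B_{k,i}=\sigma(\tau_k,b,\bar P_i).$$
Both increase with $k$. The first decreases with $i$ and the second increases with $i$. The matrix $\bar P_{i+h}$ determines the entries of $\xi_i$ to within $\Lambda^{-h}$, and $\bar Q_{i-h}$ does the same for $\eta_i$.

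By (7) and (P1), the law of $(a,b)$ given $(\tau_k,\bar P_i,\bar Q_i)$ has the form

$$\gamma\big(Y_i(a)+Z_i(b)+\kappa\,\xi_i(a)\eta_i(b)^T\big)\,\mu_1(da)\,\mu_2(db) \tag{10}$$

with $\sigma$-finite measures $\mu_1$ and $\mu_2$.

**Common information.** Add to the coins an independent uniform matrix $\Theta\in[0,1)^{n\times n}$. Define the *cells*
$$c_i^A=\lfloor\Theta-Y_i/L\rfloor,\qquad c_i^B=\lfloor\Theta+Z_i/L\rfloor,$$
and the event $E_i=\{c_i^A=c_i^B\}$. By (9), $\Pr(E_i^c)=O(1/L)$. Let $c_i$ be the common cell on $E_i$, and a special symbol otherwise.

Let $\lambda_{k,i}$ be the law of $(a,b)$ given $(\tau_k,\bar P_i,\bar Q_i,c_i)$. Let $\Sigma^\xi_{k,i}$ and $\Sigma^\eta_{k,i}$ be the covariance matrices of $\xi_i$ and $\eta_i$ under this law.

A Borel function of these conditioning variables has *Alice's version*, in which $c_i$ is replaced by $c_i^A$, and *Bob's version*, in which it is replaced by $c_i^B$. Each version is measurable in the corresponding view, and both agree with the original on $E_i$.

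Call the position $i$ *regular* if $E_i$ occurs and, for every $k$ and both views $\mathcal V\in\{\mathcal A_{k,i},\mathcal B_{k,i}\}$,
$$\Pr(E_i\mid\mathcal V)\ge\tfrac12,\qquad E\big[e^{|X|^2/4}\mid\mathcal V\big]\le L.$$
By Doob's maximal inequality, each position is regular with probability $1-O(1/L)$.

On a pair of matching cells, the Gaussian factor in (10) lies between two positive constants depending on $L$. Hence, at a regular position, the marginals of $\lambda_{k,i}$ satisfy

$$\lambda_{k,i}(da)\le C_L\Pr(da\mid\mathcal B_{k,i}),\qquad\lambda_{k,i}(db)\le C_L\Pr(db\mid\mathcal A_{k,i}). \tag{11}$$

**Dependence on the next digits.** Let $(\chi_l)$ be a dense sequence in the unit ball of $C_0(\mathbb R^{n\times n})$. Put
$$\alpha_{k,i}=\sum_{l,h\ge1}2^{-l-h}\operatorname{Var}\big(E[\chi_l(X)\mid\mathcal B_{k,i+h}]\ \big|\ \mathcal B_{k,i}\big).$$
Define $\alpha'_{k,i}$ in the same way from $\mathcal A_{k,i-h}$ and $\mathcal A_{k,i}$. Finally, let
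$$\Delta_{k,i}=\alpha_{k,i}+\alpha'_{k,i}+E[\alpha_{k,i}\mid\mathcal A_{k,i}]+E[\alpha'_{k,i}\mid\mathcal B_{k,i}].$$

**Lemma 3.3.** $\displaystyle E\max_{k\le k_*}\frac1N\sum_{i=1}^N\Delta_{k,i}=o(1)$.

*Proof.* Fix $k$, $l$ and $h$. The conditional variance in $\alpha_{k,i}$ is the conditional mean of the sum of the next $h$ squared increments of a martingale bounded by $1$. By Lemma 2.1, its sum over $i$ has $L^2$ norm $O(h)$. Thus $\|\sum_i\alpha_{k,i}\|_{L^2}=O(1)$, and the same holds for $\alpha'$. A second application of Lemma 2.1(i) gives $\|\sum_i\Delta_{k,i}\|_{L^2}=O(1)$. The expected maximum in the statement is therefore $O(\sqrt{k_*}/N)=o(1)$. □

For $\varphi\in C_c^\infty(\mathbb R^{n\times n})$ write $\widetilde\nabla\varphi(x)=\nabla\varphi(x)-x\varphi(x)$. For two such functions and a probability measure $\pi$, define the matrix
$$\Gamma(\pi)=\pi(\varphi_2)\,\pi(\widetilde\nabla\varphi_1)-\pi(\varphi_1)\,\pi(\widetilde\nabla\varphi_2).$$
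The map $\Gamma$ is bounded and weakly continuous. It vanishes at the standard Gaussian law.

**Lemma 3.4.** *There is a nondecreasing concave function $\omega$, independent of $\delta$, $\kappa$, $k$ and $i$, with $\omega(t)\to0$ as $t\to0$, for which the following holds almost surely. If $i$ is regular and $\pi$ is the law of $X$ given $\mathcal A_{k,i}$ or given $\mathcal B_{k,i}$, then*
$$\big|(\Sigma^\xi_{k,i})^{1/2}\,\Gamma(\pi)\,(\Sigma^\eta_{k,i})^{1/2}\big|^2\le C_L\Big(\kappa+\frac{\omega(\Delta_{k,i})}\kappa\Big).$$

*Proof.* The form (10) is symmetric in the two players, so we treat Bob's view. We drop the subscripts $k$ and $i$.

Let $g$ be a monomial of degree at most two, and let $\psi$ lie in the unit ball of $C_0$. Approximating $\psi$ by $\chi_l$, and $\xi$ by its first $h$ digits, gives
$$\big|\operatorname{Cov}(\psi(X),g(\xi)\mid\mathcal B)\big|=O\big(\|\psi-\chi_l\|_\infty+\Lambda^{-h}+\sqrt{2^{l+h}\alpha}\,\big).$$
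Hence, for any fixed compact family of functions $\psi\in C_0$, there is a function $\omega$ as in the statement with

$$\big|\operatorname{Cov}(\psi(X),g(\xi)\mid\mathcal B)\big|\le\omega(\alpha). \tag{12}$$

We use the family consisting of $\varphi_1$, $\varphi_2$, the entries of $\widetilde\nabla\varphi_1$ and $\widetilde\nabla\varphi_2$, and the functions
$$\psi_j(x)=\frac{(\gamma\varphi_j)(x-W)}{\gamma(x)},\qquad j=1,2,\quad|W|\le nL.$$

Fix $\tau$, $\bar P$, $\bar Q$ and $b$. Let $\nu$ be the conditional law of $a$, and let $\bar\xi$ and $\Sigma$ be the mean and covariance of $\xi$ under $\nu$. Let $b'$ be another input for Bob with the same $\bar Q$ and the same cell. Let $\nu'$ and $\bar\xi'$ correspond to $b'$. Put
$$W=Z(b')-Z(b),\qquad z=\eta(b')-\eta(b).$$
Replacing $b$ by $b'$ changes $X$ to $X'=X+W+\kappa\,\xi z^T$. By (10),
$$I_0\,d\nu'=\frac{\gamma(X')}{\gamma(X)}\,d\nu$$
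for a normalizing constant $I_0$, and regularity gives $I_0\le C_L$. For bounded $g$, Taylor's formula now yields

$$\begin{aligned}I_0\int g(\xi)\psi_j(X')\,d\nu'&=\int g(\xi)\,\frac{(\gamma\varphi_j)(X+\kappa\,\xi z^T)}{\gamma(X)}\,d\nu\\&=\int g(\xi)\big[\varphi_j(X)+\kappa\,\xi^T\widetilde\nabla\varphi_j(X)z\big]\,d\nu+O(\kappa^2).\end{aligned} \tag{13}$$

Let $I_j$ be the value of (13) for $g=1$. Then $I_j=\pi(\varphi_j)+O(\kappa)$. Next take $g(\xi)=\xi-\bar\xi$, and apply (12) at $b'$ on the left and at $b$ on the right. With $\omega_*=\omega(\alpha(b)+\alpha(b'))$ we obtain
$$\big|I_j(\bar\xi'-\bar\xi)-\kappa\,\Sigma\,\pi(\widetilde\nabla\varphi_j)z\big|\le C_L(\kappa^2+\omega_*),\qquad j=1,2.$$
Multiply the first vector by $I_2$ and the second by $I_1$, and subtract. This removes $\bar\xi'-\bar\xi$ and gives
$$|\Sigma\,\Gamma(\pi)z|\le C_L(\kappa+\omega_*/\kappa).$$

The vector $\Gamma(\pi)z$ is bounded, and $\Sigma^\xi\preceq C_L\Sigma$ by (11). Therefore
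$$z^T\Gamma(\pi)^T\Sigma^\xi\,\Gamma(\pi)z\le C_L(\kappa+\omega_*/\kappa).$$
Integrate over $b'$ with respect to $\lambda$. We have $\int zz^T\,d\lambda\succeq\Sigma^\eta$, and (11) gives $\int\alpha(b')\,d\lambda\le C_LE[\alpha\mid\mathcal A]$. Concavity of $\omega$ completes the proof. □

**Lists of directions.** Put $\zeta_l=\rho^{2(n+1-l)}$ for $1\le l\le n+1$. At each position $i$ we build a *row list* from $\Sigma_k=\Sigma^\xi_{k,i}$ and a *column list* from $\Sigma_k=\Sigma^\eta_{k,i}$.

A list starts empty. At each time $k=0,\dots,k_*$ we repeat the following operation as long as possible. If the list has length $l$ and some unit vector $v$ orthogonal to it satisfies $v^T\Sigma_kv\le\zeta_{l+1}$, append such a vector, chosen by a fixed Borel rule. Outside $E_i$ the lists stay empty. Let $l_i$ be the combined final length of the two lists.

**Lemma 3.5.** *(i) For each $i$, the following holds outside an event of probability $O(1/L+\rho)$. Let $k\ge1$, and let $u$ and $v$ be unit vectors orthogonal to the row list and the column list, respectively, as these stand after time $k-1$. Then every matrix $W$ satisfies*
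$$|u^TWv|\le\frac4{\zeta_1}\big|(\Sigma^\xi_{k,i})^{1/2}W(\Sigma^\eta_{k,i})^{1/2}\big|+O(\sqrt\rho)\,|W|.$$

*(ii) We have*
$$E\Big(\frac1N\sum_il_i-\frac{2(\beta+n^2)}D-2\Big)_+\le O(1/L+\rho)+o(1).$$

*Proof.* (i) Consider one list, on the event $E_i$. Once a vector $v$ has been appended, the conditional variance $v^T\Sigma_kv$ is a nonnegative supermartingale in $k$. For the $l$th vector it stays at most $\zeta_l/\rho=\rho\zeta_{l+1}$, except with probability at most $\rho$. So, outside an event of probability $O(\rho)$, the span $V$ of the first $l$ vectors satisfies

$$\operatorname{tr}(\Pi_V\Sigma_k)\le n\rho\,\zeta_{l+1} \tag{14}$$

from the time at which they have all been appended, for every $l$.

Now let $V$ and $l$ describe the list after time $k-1$. By (P2), $\lambda_{k,i}\ge\frac12\lambda_{k-1,i}$, so $\Sigma_k\succeq\frac12\Sigma_{k-1}$. The quadratic form of $\Sigma_k$ is therefore at least $\zeta_{l+1}/2$ on the unit vectors of $V^\perp$. For any $z$, (14) gives
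$$\tfrac12\zeta_{l+1}|\Pi_{V^\perp}z|^2\le2z^T\Sigma_kz+2n\rho\,\zeta_{l+1}|z|^2.$$
Thus $\Pi_{V^\perp}\preceq4\zeta_1^{-1}\Sigma_k+4n\rho I$. It follows that each unit vector of $V^\perp$ can be written as
$$2\zeta_1^{-1/2}\Sigma_k^{1/2}z_1+2\sqrt{n\rho}\,z_2,\qquad|z_1|,|z_2|\le1.$$
Applying this to both $u$ and $v$ proves (i).

(ii) Consider the column list, with final span $V$. Let $\bar\eta_i$ be the mean of $\eta_i$ under $\lambda_{k_*,i}$. By (14) and Chebyshev's inequality, $\eta_i$ lies within $1/\Lambda$ of $\bar\eta_i+V^\perp$, except with probability $O(1/L+\rho)$.

Take Alice's version of this affine subspace, and let $l$ be its codimension. It determines a set of at most $C_n\Lambda^{n-l}$ digit vectors. Put $l_i'=l$ if $\lfloor\Lambda\eta_i\rfloor$ belongs to that set, and $l_i'=0$ otherwise. Then $l_i'$ equals the length of the column list, except with probability $O(1/L+\rho)$.

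Introduce a reference law under which $P$, $Q$, $M$ and $\tau_{k_*}$ are independent. Under it, $P$ and $Q$ are uniform, $M$ has density proportional to $e^{-|M|^2/4}$, and the signals come from fair bits as in (P3). The density of the true law with respect to the reference law is $O(2^{(\beta+n^2)\ell})$.

Under the reference law, $\lfloor\Lambda\eta_i\rfloor$ is uniform given $\mathcal A_{k_*,i}$. Hence
$$E_{\rm ref}\big[\Lambda^{l_i'}\mid\mathcal A_{k_*,i}\big]\le1+C_n\le\Lambda.$$
Since $l_i'$ is $\mathcal A_{k_*,i-1}$-measurable, $E_{\rm ref}\Lambda^{\sum l_i'}\le\Lambda^N$. By Markov's inequality and the density bound, with true probability $1-o(1)$,
$$\log\Lambda\sum_il_i'\le N\log\Lambda+(\beta+n^2)\ell+\sqrt\ell.$$
Divide by $N\log\Lambda=(1+o(1))D\ell$. The row lists are treated in the same way, using Bob's versions and the digits of $P$. Adding the two bounds proves (ii). □

*Proof of Theorem 3.2.* Choose two positions independently and uniformly, independently of everything else. They coincide with probability $o(1)$. We ignore this event and call them $i_1<i_2$.

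Merge their four lists in order of time, breaking ties by a fixed rule. Apply Gram–Schmidt separately to the row vectors and to the column vectors, discarding dependent vectors. This produces queries $w_1,\dots,w_q$ with $q\le l_{i_1}+l_{i_2}$. For $j>q$ let $w_j$ be Bob's answer, and assign it the time $k_*$.

Let $k$ be the time of $w_j$. Define a random measure $\pi_j$ as follows.

- If $w_j$ comes from position $i_2$ and $k\ge1$, let $\pi_j$ be the law of $X$ given $\mathcal A_{k,i_1}$.
- In all other cases, let $\pi_j$ be the law of $X$ given $\mathcal B_{k,i_2}$.

We establish two approximate identities.

First, fix $i_1<i_2$. Each of the views $\mathcal A_{k,i_1}$ and $\mathcal B_{k,i_2}$ determines the truncated matrices at *both* positions, together with that player's cells at both positions. So each view determines its player's version of the whole merged list up to time $k$. The versions agree with the true list on $E_{i_1}\cap E_{i_2}$. For Borel functions $g$ and $\varphi$ bounded by $1$, it follows that

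$$E\big[g(w_0,\dots,w_j,\pi_j)\,(\varphi(X)-\pi_j(\varphi))\big]=O(1/L)+o(1). \tag{15}$$

Indeed, treat the two cases separately and replace the list by the relevant player's version, at a total cost $O(1/L)$. Then split according to the value of $k$. Every resulting term has mean zero.

Second, we claim that

$$E\big|\Pi_{\mathcal L_{j-1}}\Gamma(\pi_j)\big|\le O(1/L+\sqrt\rho)+C_L\zeta_1^{-1}\sqrt{\kappa_0}+o(1). \tag{16}$$

If $k=0$, Bob's view is independent of $X$, so $\Gamma(\pi_j)=0$. Suppose that $k\ge1$, and let $i$ be the position whose view defines $\pi_j$. Either $k=k_*$, or $k$ is one of the at most $2n$ times produced by the *other* position. Before they are sorted, each position is independent of the sample and of the times produced by the other one. Lemma 3.3 therefore shows that $\Delta_{k,i}\to0$ in probability.

The lists at position $i$ after time $k-1$ lie in the spans of the queries preceding $w_j$. The space $\mathcal L_{j-1}$ has an orthonormal basis of matrices $uv^T$ with $u$ and $v$ orthogonal to those spans. Lemmas 3.4 and 3.5(i) now give (16).

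Fix a countable family of test functions that is $C^1$-dense among the smooth functions supported in each ball. Let $L\to\infty$ and $\rho\to0$. At each stage choose $\kappa_0$, and then $\delta$ from the given sequence, so small that the errors in (15), (16) and Lemma 3.5(ii) tend to zero for every pair from the family.

The symbols range over a compact space, on which $q$ and the projections $\Pi_{\mathcal L_j}$ are continuous. The random measures $\pi_j$ are tight, by Doob's inequality applied to the conditional means of $|X|^2$. Pass to a subsequence along which $X$ and all the $w_j$ and $\pi_j$ converge jointly in law. We keep the same notation for the limit. By (15) and (16), the limit has two properties.

- Given $(w_0,\dots,w_j,\pi_j)$, the law of $X$ is $\pi_j$.
- Almost surely, $\Pi_{\mathcal L_{j-1}}\Gamma(\pi_j)=0$ for all $\varphi_1,\varphi_2\in C_c^\infty$.

We prove (5) by induction on $j$. Write $\mathcal L=\mathcal L_{j-1}$. Choose $\varphi_2$ with $\pi_j(\varphi_2)\ne0$. The second property gives a random vector $\mu\in\mathcal L$ such that
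$$\int\big(\Pi_{\mathcal L}\nabla\varphi(x)-(\Pi_{\mathcal L}x-\mu)\varphi(x)\big)\,\pi_j(dx)=0\qquad\text{for all }\varphi\in C_c^\infty.$$
Thus the measure $\exp(|\Pi_{\mathcal L}x-\mu|^2/2)\,\pi_j(dx)$ has zero derivative along $\mathcal L$. So $\pi_j$ is the product of a measure on $\mathcal L^\perp$ and the Gaussian law on $\mathcal L$ with mean $\mu$ and identity covariance. By the first property,
$$E|\Pi_{\mathcal L}X|^2=E\dim\mathcal L+E|\mu|^2.$$
The left side equals $E\dim\mathcal L$. For $j=1$ this holds because $X$ is standard Gaussian, and for $j>1$ it follows from (5) at $j-1$. Hence $\mu=0$ almost surely, and (5) holds at $j$.

Finally, the two positions were independent of the sample. For every bounded continuous $g\ge0$, Lemma 3.5(ii) therefore gives in the limit
$$E[q\,g(w_0,X,o)]\le\Big(\frac{4(\beta+n^2)}D+4\Big)E\,g(w_0,X,o).$$
This is (8). □

### 3.3. Lower Bounds

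Let $n\ge64$, $D=200n$ and $m\ge1$. Processor $0$ holds $Q$. For $1\le i\le m$, processor $i$ holds
$$P_i\quad\text{and}\quad M_i=\delta X_i-P_iQ,$$
where $Q$ and all the $P_i$ and $X_i$ are independent and distributed as in Section 3.2. Any further processors have fixed inputs. Put
$$S=I+\sum_{i=1}^mX_i^TX_i,\qquad x^*=S^{-1}e_1.$$
To obtain consistent feasibility problems, we also give processor $0$ a hint about an optimal value.

**Lemma 3.6.** *Let $v\in[0,1]$ be a Borel function of $S$. There is $\theta\in(0,1)$, depending only on $n$ and $m$, with the following property. Give processor $0$ a number $\nu$ drawn uniformly from $[v,v+\theta^2]$. Then there is no sequence of protocols, with $\delta\to0$ and cost at most $\frac13mn^2\ell$, in which processor $0$ outputs $x$ with $|x-x^*|\le2\theta$ with probability at least $2/3-o(1)$.*

*Proof.* Choose $R\ge1$ with $\Pr(\|S\|>R)\le1/4$, and suppose that such protocols exist for some $\theta$. Since $|x^*|\le1$, we may assume that $|x|\le1$.

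For some $i\in\{1,\dots,m\}$, which we may fix along a subsequence, link $i$ carries at most $\frac13n^2\ell$ bits on average. It carries more than $2n^2\ell$ bits with probability at most $1/6$. Stop the protocol, with output $0$, if this budget would be exceeded. The event
$$\mathcal E=\{\|S\|\le R,\ |Sx-e_1|\le2R\theta\}$$
then has probability at least $1/4-o(1)$.

Now draw $\nu$ instead uniformly from $[0,2]$, independently of everything else. Whatever the other data are, it falls in $[v,v+\theta^2]$ with probability $\theta^2/2$. Thus $\Pr(\mathcal E)\ge\theta^2/8-o(1)$.

Add $\nu$ and the pairs $(P_j,X_j)$ with $j\ne i$ to the public coins. Let Alice play processor $i$. Bob knows $Q$, so he can play the coordinator and all other processors. This is a two-party protocol for (7) with $\beta=2n^2$. Apply Theorem 3.2 with
$$w_0=I+\sum_{j\ne i}X_j^TX_j,\qquad X=X_i,\qquad o=x.$$

The event $\mathcal E$ is closed, so its probability for the limiting query process is at least $\theta^2/8$. By (8),
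$$E[q\mid\mathcal E]\le0.06n+4\le n/8.$$
Therefore $\Pr(\mathcal E,\ q\le n/4)\ge\theta^2/16$. Lemma 2.4 bounds the same probability by $C(n,R)(2R\theta)^3$. This is a contradiction once $\theta$ is small enough. □

**Theorem 3.7.** *There are absolute constants $c,C,d_0>0$ such that the following hold for all $s\ge2$ and $d\ge d_0$.*

*(i) For the split problem with separate variables (3), and for the minimization problem (4),*
$$c\,sd^2\le\underline R\le\overline R\le C\,sd^2\log(sd).$$

*(ii) For the split problem with common variables (2),*
$$c\min\{s,d\}\,d^2\le\underline R\le\overline R\le C\,sd^2\log(sd).$$

*(iii) For least squares,*
$$c\,sd^2\le\underline R\le\overline R\le C\,sd^2.$$

*Proof.* The upper bounds are Theorem 3.1.

For the lower bounds, let $n=\lfloor d/402\rfloor\ge64$ and $\delta=\varepsilon^{1/5}$. In each case we convert a solver of accuracy $\varepsilon$ into a protocol for the task of Lemma 3.6, without extra communication. Since $\log(1/\varepsilon)=5\ell$, this gives $\underline R\ge mn^2/15$.

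Unused coordinates are set to zero in the sets and ignored in the functions. The sets below are intersected with a large ball, and sets and functions are then rescaled to meet the normalizations of Section 1. The radius and the scale factors depend only on $s$ and $d$, so the accuracy in the unscaled problem is $O(\delta^5)$. We work on the event that all $\|X_i\|\le1/\delta$. It has probability $1-o(1)$, and on it the matrices $M_i$ are bounded. A processor whose data violate the normalization may use a fixed input instead.

*Separate variables.* Take $m=s-1$. In $\mathbb R^n\times\mathbb R^D\times\mathbb R$ define
$$\begin{aligned}K_i&=\{(M_i^Ty_i,\ P_i^Ty_i,\ t_i):\ |y_i|^2\le t_i\le2\},\qquad1\le i\le m,\\K_0&=\{(Q^Tz+\delta(x-e_1),\ -z,\ t_0-\nu):\ |x|^2\le t_0\le2,\ z\in\mathbb R^D\}.\end{aligned}$$
The solution of minimum norm of
$$x+\sum_iX_i^Ty_i=e_1 \tag{17}$$
is $x=x^*$, $y_i=X_ix^*$. Its squared norm is $v=\langle e_1,x^*\rangle\in[0,1]$. Since $v\le\nu\le2$, the instance is consistent.

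A residual of size $O(\delta^5)$ gives $z=\sum P_i^Ty_i+O(\delta^5)$. Using $M_i+P_iQ=\delta X_i$, we find that (17) holds up to $O(\delta^4)$. Also $|x|^2+\sum|y_i|^2\le\nu+O(\delta^5)$. Correct $x$ so that (17) holds exactly, and apply Pythagoras' theorem. This gives $|x-x^*|^2\le\theta^2+o(1)$. Processor $0$ recovers $x$ from its own output.

*Common variables.* Take $m=\min\{s-1,\lfloor d/2\rfloor\}$, and give any remaining processors the whole ball. Put
$$\Phi(x)=|x-e_1|^2+\sum_i|X_ix|^2,\qquad v=\Phi(x^*)\in[0,1].$$
Then $\Phi(x)-v\ge|x-x^*|^2$. For $(x,z,t)\in\mathbb R^n\times\mathbb R^D\times\mathbb R^m$ define
$$K_i=\{|M_ix+P_iz|^2\le\delta^2t_i\},\qquad K_0=\Big\{z=Qx,\ |x-e_1|^2+\sum_it_i\le\nu\Big\}.$$
All these sets contain the bounded point $(x^*,Qx^*,(|X_ix^*|^2)_i)$. A point of $K_0$ within $O(\delta^5)$ of each $K_i$ satisfies $|X_ix|^2\le t_i+o(1)$. Hence $\Phi(x)\le\nu+o(1)$, and again $|x-x^*|^2\le\theta^2+o(1)$.

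*Least squares.* Take $m=s-1$, ignore the hint, and put
$$f_0(x,z)=|z-Qx|^2+\delta^4|x-e_1|^2,\qquad f_i(x,z)=\delta^2|M_ix+P_iz|^2.$$
At $(x^*,Qx^*)$ the sum equals $\delta^4\Phi(x^*)$. An $O(\delta^5)$-minimizer therefore has $z=Qx+O(\delta^2)$, and so $M_ix+P_iz=\delta X_ix+O(\delta^2)$. It follows that $\Phi(x)\le\Phi(x^*)+o(1)$ and $|x-x^*|=o(1)$. This proves (iii), and also the lower bound for (4). □

**Remark 3.8.** (Relationship to the algorithms of Zhao and He) The hard instances use only projections. The lower bounds therefore apply to every implementation of the parallel and cyclic algorithms of [19] in this model. They apply equally to any modification by inertia, anchoring, preconditioning or adaptive stepsizes. For fixed $s$ and $d\ge d_0$, no such method has worst-case residual in (3) asymptotically smaller than $2^{-CN/(sd^2)}$ after $N$ bits, where $C$ is an absolute constant. Theorem 3.1 reaches this exponent up to the factor $\log(sd)$, at the price of much heavier local computation.

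**Remark 3.9.** (Relationship to distributed optimization) For $s=2$, Theorem 3.7 shows that the quadratic dependence on the dimension in the problem of Tsitsiklis and Luo [17] is necessary at high accuracy. For $s\le d$, it shows that the bound of [18, Theorem 1.12] is asymptotically optimal up to its factor $\log d$. There is no conflict with the faster regression algorithms of [9]. In our instances the logarithm of the condition number grows in proportion to $\log(1/\varepsilon)$, and the high-accuracy bound in [9] contains the product of these two quantities.

**Remark 3.10.** Three questions are not settled here: an explicit range of $\varepsilon$ for the lower bounds, the removal of the factor $\log(sd)$, and the order of the rate for (2) when $s$ is much larger than $d$.

## References

[1] D. Alistarh, J. H. Korhonen, Towards tight communication lower bounds for distributed optimisation, Proc. NeurIPS (2021).

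[2] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar, An information statistics approach to data stream and communication complexity, J. Comput. System Sci. 68 (2004) 702–732.

[3] M. Braverman, A. Garg, D. Pankratov, O. Weinstein, From information to exact communication, Proc. STOC (2013).

[4] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, The gradient complexity of linear regression, Proc. COLT (2020), arXiv:1911.02212.

[5] D. L. Burkholder, Distribution function inequalities for martingales, Ann. Probab. 1 (1973) 19–42.

[6] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994) 221–239.

[7] Y. Censor, A. Segal, The split common fixed point problem for directed operators, J. Convex Anal. 16 (2009) 587–600.

[8] Y. Dagan, G. Kur, O. Shamir, Space lower bounds for linear prediction in the streaming model, Proc. COLT (2019), arXiv:1902.03498.

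[9] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, G. Ye, Improving the bit complexity of communication for distributed convex optimization, Proc. STOC (2024), arXiv:2403.19146.

[10] M. Göös, T. Pitassi, T. Watson, Query-to-communication lifting for BPP, Proc. FOCS (2017).

[11] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, Pacific J. Math. 10 (1960) 1257–1261.

[12] R. Kannan, L. Lovász, M. Simonovits, Isoperimetric problems for convex bodies and a localization lemma, Discrete Comput. Geom. 13 (1995) 541–559.

[13] Y. Li, H. Lin, D. P. Woodruff, $\ell_p$-regression in the arbitrary partition model of communication, Proc. COLT (2023).

[14] A. Moudafi, Alternating CQ-algorithm for convex feasibility and split fixed-point problems, J. Nonlinear Convex Anal. 15 (2014) 809–818.

[15] J. M. Phillips, E. Verbin, Q. Zhang, Lower bounds for number-in-hand multiparty communication complexity, made easy, Proc. SODA (2012).

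[16] R. Raz, P. McKenzie, Separation of the monotone NC hierarchy, Combinatorica 19 (1999) 403–435.

[17] J. N. Tsitsiklis, Z.-Q. Luo, Communication complexity of convex optimization, J. Complexity 3 (1987) 231–243.

[18] S. S. Vempala, R. Wang, D. P. Woodruff, The communication complexity of optimization, Proc. SODA (2020), arXiv:1906.05832.

[19] J. Zhao, S. He, Solving the general split common fixed-point problem of quasi-nonexpansive mappings without prior knowledge of operator norms, Filomat 31 (2017) 559–573.
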